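# Polynomial Contraction Ordering for Tensor Networks with Few Minimal Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contraction sequence of a tensor network has a time power, set by its most expensive step, and a space power, set by its largest tensor. Minimizing either is NP-hard in general and polynomial on trees, and Xu et al. asked where the boundary lies. We give an exact algorithm that meets given time and space bounds, or reports that this is impossible, in time polynomial in the input length and the number of minimal edge cuts. Dimensions and free indices are arbitrary. This covers all outerplanar networks and all networks with a bounded number of independent cycles. We then classify minor-closed classes of networks, with the logarithms of the dimensions given in binary. Minimizing space, and meeting both bounds together, are polynomial if the class omits some $K_{2,t}$ and some crossed ladder, and NP-hard otherwise. For time alone we prove the same classification, except on classes that contain all crossed ladders but omit some $K_{2,t}$.

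## 1 Introduction

A tensor network is evaluated by merging two tensors at a time. The order of these steps leaves the result unchanged, but it can change the running time and the memory by exponential factors. Choosing the order is therefore a basic task in quantum circuit simulation and many-body physics [4, 5].

Most known results on this task are negative. Minimizing the operation number is NP-hard [3]. Xu, Zhang, Liang, Deng, Xie and Li [1] proved the same for the time power, a problem they call CMS. Minimizing the space power is the carving width problem [5], which is also NP-hard [6]. On the positive side, both powers can be minimized on trees [2], and the best linear order without outer products can be found on trees [7]. The algorithm of [6] minimizes space on planar networks without free indices, and hence on outerplanar networks with them. Dynamic programming handles shapes with few connected subsets, such as rings. We know of no other shapes on which CMS had been solved for arbitrary dimensions and free indices.

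This leaves two questions raised in [1]. Where is the boundary between easy and hard networks? And how does the hardness of optimizing space compare with that of optimizing time?

Our main result is an algorithm. Time and space bounds can be met exactly, separately or together, in time polynomial in the input length and the number of minimal edge cuts (Theorem 8). We then show that, for space and for the two bounds together, this algorithm reaches every tractable minor-closed class unless P = NP (Theorem 11). There are just two obstructions, the graphs $K_{2,t}$ and the crossed ladders. For time alone, $K_{2,t}$ is again an obstruction, and we leave crossed ladders open. As in [1], our hardness proofs write the logarithms of the dimensions in binary.

The closest result in spirit is that treewidth is polynomial in the number of minimal separators [8]. It does not give our theorem. Removing the free indices, as in [1], adds a vertex joined to all tensors, and this creates exponentially many minimal cuts even for a star. We must therefore optimize over exponentially many intermediate tensors. Our proof adapts uncrossing from [9], closure under subsets from the loose tangles of [10], connected decompositions from [6], and the hill-and-valley merging of schedules from [11]. The classification also uses Ding's structure theorem [12].

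## 2 Definitions and Terminologies

**Tensor Network**: a simple graph $G$ on a set $V$ of $n$ vertices, with nonnegative integer weights on vertices and edges, written in binary. This is the additive representation of [1]. An edge weight is the logarithm of a shared dimension, and a vertex weight is the logarithm of the product of the free dimensions. We assume $G$ is connected, since components can be joined by bridges of weight zero.

Our algorithm also applies when the dimensions themselves are given. Round their logarithms to polynomially many bits, raise the bounds by the total rounding error, and scale.

**Size**: Let $W(X,Y)$ be the total weight of the edges between disjoint sets $X$ and $Y$. The size of a group $X\subseteq V$, written $WD(X)$ in [1], is
$$f(X)=\sum_{v\in X}W_v+W(X,V\setminus X).$$
This is a cut function of $G$ with one extra vertex, so
$$f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y),\qquad f(X\setminus Y)+f(Y\setminus X)\le f(X)+f(Y).\tag{1}$$
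A **minimizer on $[X,Y]$** is a set of least size among those $R$ with $X\subseteq R\subseteq Y$. The smallest and largest minimizers, under inclusion, can be found by a minimum cut computation.

**Step**: a pair $(X,Y)$ of disjoint groups, which are merged. Its time and space powers are
$$P_T=\tfrac12\big(f(X)+f(Y)+f(X\cup Y)\big),\qquad P_S=\max\{f(X),f(Y),f(X\cup Y)\}.$$
Equivalently, $P_T$ is the total weight of the vertices of $X\cup Y$ and of the edges that leave $X$ or leave $Y$. The powers of a sequence are the maxima over its steps.

**CMS**: the problem of minimizing the time power of a contraction sequence.

**SMS**: the problem of minimizing its space power.

**TSB** (time and space bounds): given $k$ and $s$, find a sequence with $P_T\le k$ and $P_S\le s$, or report that none exists.

**Legal Tree**: A step is legal if $P_T\le k$ and $P_S\le s$. A legal tree is a rooted binary tree of groups in which each inner group is formed from its children by a legal step. Empty groups are allowed, since they can be pruned. A group is **feasible** if it is the root of a legal tree whose leaves have at most one vertex. The network is feasible if $V$ is. We write $G/X$ for the network with $X$ merged into one vertex.

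**Small and Large**: A group is small if its size is at most $\min\{s,2k/3\}$, and large otherwise. If $X$, $Y$ and $X\cup Y$ are all small, the step $(X,Y)$ is legal. If all three are large, it is not.

**Side and Core**: A side is a nonempty proper subset $U$ such that $U$ and $V\setminus U$ are both connected. If $\beta$ is the number of inclusion-minimal edge cuts, there are $2\beta$ sides. Every component of the complement of a nonempty connected set is a side. Let $\partial U$ be the set of vertices of $U$ with a neighbor outside $U$. A core of $U$ is a set between $\partial U$ and $U$.

For a side $E$ and $D\subseteq E$, put $\Delta_E(D)=f(D)-2W(D,V\setminus E)$. Whenever $E$ is a component of $V\setminus T$,
$$f(T\cup D)=f(T)+\Delta_E(D).\tag{2}$$

**Tight Set and Anchor**: $X$ is tight if it is a minimizer on $[X,V]$. It is an anchor if $V$ is the only minimizer on $[X,V]$. A network is **anchored** if some single vertex is an anchor.

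**Certified Sets**: the least family that contains all singletons, is closed under subsets, and contains $X\cup Y$ for every legal step between two of its members.

## 3 Proof of Reduction to Anchored Networks

In this section we reduce TSB to anchored networks and put their sequences into a normal form. All proofs are in the appendix.

**Theorem 1**:

(a) If $R$ is a minimizer on $[R,X]$, then $f(Z\cap R)\le f(Z)$ for all $Z\subseteq X$.

(b) If $R$ is a minimizer on $[L,R]$, then $f(Z\cup R)\le f(Z)$ for all $Z\supseteq L$, and $f(Z\setminus R)\le f(Z)$ for all $Z$ disjoint from $L$.

(c) Under the hypothesis of (b), the largest minimizer on $[L,X]$ contains $R$ for every $X\supseteq R$.

A step stays legal when its three sizes decrease. By (a), every tight set of a feasible network is therefore feasible. By (b), we may **enlarge** a leaf $L$ of a legal tree to $R$, adding $R$ to its ancestors and removing $R$ from all other groups.

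**Theorem 2**: (a) If $V$ is certified, then it is feasible. (b) A small subset of the union of two small certified sets is certified.

Thus an algorithm may work with overlapping sets and need not keep a consistent sequence.

**Theorem 3**:

(a) Let $(X,Y_1\cup\dots\cup Y_c)$ be legal, where the $Y_i$ are disjoint and pairwise non-adjacent. Then $X$ can absorb the $Y_i$ one at a time by legal steps of no greater time power. Any order works that starts with the $Y_i$ satisfying $f(Y_i)<2W(X,Y_i)$.

(b) A feasible network has a legal tree with singleton leaves in which all groups are connected.

**Theorem 4**: A feasible network that is not anchored has disjoint, adjacent, tight sides $X,Y$ such that $(X,Y)$ is legal, $X\cup Y$ is an anchor, and $G/(X\cup Y)$ is feasible.

The network $G/(X\cup Y)$ is anchored, while $X$ and $Y$ are disjoint subproblems. It remains to solve anchored networks.

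**Theorem 5**: In a feasible anchored network, the tree of Theorem 3(b) can be chosen with the following property. If $P\ne V$ is a small group, and $S$ is its nearest proper ancestor that is small or equal to $V$, then $S\setminus P$ lies in one component of $V\setminus P$.

## 4 Why Few Minimal Cuts Suffice

In this section we first grow one group optimally from a fixed stock of pieces. We then improve the stock until it stops changing.

**Library**: a certified core $K(U)$ for some of the sides $U$, together with a set $D(E)\subseteq E$ for every side $E$. Each $D(E)$ lies in a small certified set and may be empty.

**Run**: A run maintains a set $T$ and some *open* components of $V\setminus T$, all of which are sides. It starts either from a single vertex with all components open, or from some $K(U)$ with only $V\setminus U$ open. There are two moves in an open component $E$.

(i) Choose a side $U\subseteq E$ adjacent to $V\setminus E$. Add $K(U)$ to $T$, and replace $E$ by the components of $E\setminus U$. This is allowed if $(T,K(U))$ is legal.

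(ii) Add $D(E)$ to $T$ and close $E$. This is allowed if $T$ and $T\cup D(E)$ are small.

For $N\subseteq V$, an **$N$-run** is a run that ends with $N\subseteq T$, and in which $N\setminus T$ lies in a single open component as long as it is nonempty.

**Theorem 6**: Given a library, a start $T_0$, and sets $N,Z\subseteq V$, there is a procedure, called a *sweep*, that runs in time polynomial in $\beta$ and the input length. It either fails or outputs a certified set $T$ with $T_0\cup N\subseteq T\subseteq Z$. If some allowed $N$-run from this start stays in $Z$ and ends with size $\lambda$, then the sweep succeeds and $f(T)\le\lambda$.

For an anchored network with $n\ge2$, we keep a set $C(U)\supseteq\partial U$ for each side $U$, initially undefined, and repeat the following round.

1. Put $K_0(U)=C(U)\cap U$ and $D(V\setminus U)=C(U)\setminus U$. If $C(U)$ is undefined, leave $K_0(U)$ undefined and put $D(V\setminus U)=\emptyset$.
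2. For each side $U$, sweep from every start with the library $(K_0,D)$, $N=\partial U$ and $Z=U$. Let $K(U)$ be a set of least size among $K_0(U)$ and the outputs, if there is one.
3. For all sides $U,U'$, possibly equal, sweep from every start with the library $(K,D)$, $N=\partial U\cup\partial U'$ and $Z=V$. Accept if some output is $V$.
4. For each small output $T$ of step 3 and each side $U$ with $\partial U\subseteq T$, replace $C(U)$ by the largest minimizer on $[\partial U,\,C(U)\cup T]$. Here an undefined $C(U)$ counts as empty.

We reject after a round that changes no $C(U)$.

**Theorem 7**: This algorithm stops within $2\beta n+1$ rounds, and it accepts exactly when the anchored network is feasible.

Together with Theorem 4, this gives the main result.

**Theorem 8**: TSB, CMS and SMS can be solved exactly in time polynomial in the input length and the number $\beta$ of minimal edge cuts.

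An outerplanar graph has $O(n^2)$ minimal cuts, since each is a bridge or splits the outer cycle of a block into two arcs. In a graph with $c$ independent cycles, a minimal cut has at most $c+1$ edges. Hence:

**Corollary 1**: The three problems are polynomial on outerplanar networks, including ladders, and on networks with a bounded number of independent cycles. Dimensions and free indices are arbitrary.

## 5 Proof of the Boundary

In this section we determine how far Theorem 8 reaches. The **crossed ladder** $L_t$ has layers $\{u_i,v_i\}$ for $0\le i\le t$, with all four edges between consecutive layers.

**Theorem 9**: For fixed $t$, connected graphs with no $K_{2,t}$ minor and no $L_t$ minor have polynomially many minimal edge cuts.

**Theorem 10**: With weights in binary, CMS and SMS are NP-hard on the graphs $K_{2,t}$, and SMS is NP-hard on the crossed ladders.

**Theorem 11**: Consider networks with binary weights whose graphs belong to a minor-closed class $\mathcal G$.

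(a) If $\mathcal G$ omits some $K_{2,t}$ and some $L_t$, then TSB, CMS and SMS are polynomial.

(b) Otherwise SMS and TSB are NP-hard.

(c) If $\mathcal G$ contains every $K_{2,t}$, then CMS is NP-hard as well.

Subdividing an edge corresponds to inserting a matrix between two tensors. Subdividing the edges $u_{i-1}v_i$ of $L_t$ creates a $K_{2,t}$ minor. Also, $L_3$ has a $K_4$ minor, so it is not series-parallel. Hence:

**Corollary 2**: Suppose that the minor-closed class $\mathcal G$ is closed under subdivision, or consists of series-parallel graphs. Then all three problems are polynomial if $\mathcal G$ omits some $K_{2,t}$, and all three are NP-hard with binary weights otherwise.

## 6 Conclusion and Open Problems

Contraction ordering under time and space bounds is tractable whenever the network has polynomially many minimal cuts. For space, and for the two bounds together, this is the exact boundary among minor-closed classes with binary weights, unless P = NP. On the classes of Corollary 2, time and space have the same boundary.

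Some problems remain. First, we have not settled CMS on classes that contain all crossed ladders but omit some $K_{2,t}$. A polynomial algorithm there would separate time from space. Second, Theorem 10 uses large weights, and the boundary may differ for polynomially bounded ones. Finally, a time-optimal sequence has an operation number within a factor $n-1$ of the optimum, since it has $n-1$ steps. We do not know the best ratio achievable on networks with few minimal cuts.

## Appendix

### I Proof of Theorem 1

In (a), $f(Z\cup R)\ge f(R)$. In (b), $f(Z\cap R)\ge f(R)$ in the first case and $f(R\setminus Z)\ge f(R)$ in the second. Each claim now follows from (1). For (c), apply (b) with $Z$ the largest minimizer. ∎

### II Proof of Theorem 2

(a) Give rank 0 to the sets with at most one vertex. A set has rank at most $r+1$ if it lies in $X\cup Y$ for a legal step $(X,Y)$ between sets of rank at most $r$. The certified sets are those of finite rank, and passing to a subset does not increase the rank.

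Consider legal trees with root $V$ and certified leaves. The one-node tree is such a tree. Choose one that minimizes the sum of $3^{\text{rank}}$ over its leaves.

Suppose a leaf $L$ has positive rank, witnessed by $(X,Y)$. Let $R$ be a minimizer on $[L,X\cup Y]$. Enlarge $L$ to $R$, which can only shrink the other leaves. Then give $R$ the children $X\cap R$ and $Y\cap R$. This step is legal by Theorem 1(a), and the sum decreases, a contradiction. So all leaves have rank 0.

(b) Let $Z\subseteq X\cup Y$, with all three sets small and $X,Y$ certified. We repeat two operations that preserve these conditions.

- If $X\cap Y\neq\emptyset$, then $X\setminus Y$ or $Y\setminus X$ is small by (1). Replace $X$ or $Y$ accordingly.
- If $X\not\subseteq Z$, then $X\cap Z$ or $X\cup Z$ is small. Replace $X$ by the former or $Z$ by the latter. Treat $Y$ likewise.

Each operation decreases $|X|+|Y|-|Z|$. At the end $Z$ is the disjoint union of $X$ and $Y$, so it is certified. It contains the original $Z$. ∎

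### III Proof of Theorem 3

(a) Every vertex or edge counted in the time power of a new step is also counted in the original step. Absorbing $Y_i$ changes the size by $f(Y_i)-2W(X,Y_i)$, whatever the order. In the stated order the size first falls and then rises, so it never exceeds the larger of its initial and final values. Finally, $f(Y_i)\le f(Y_1\cup\dots\cup Y_c)$.

(b) Call a step *loose* if no edge joins its two groups. Choose a tree with singleton leaves and the fewest loose steps and, subject to this, with a loose step $(A,B)$ as near the root as possible. This is not the root step, since $G$ is connected. Its parent step $(C,A\cup B)$ is not loose.

If $C$ is adjacent to both $A$ and $B$, then (a) removes a loose step. If $C$ is adjacent only to $A$, say, then absorbing $A$ and then $B$ moves the loose step nearer the root. Both cases contradict our choice. So no step is loose, and all groups are connected. ∎

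### IV Proof of Theorem 4

Call a legal step $(X,Y)$ a *candidate* if:

- $X$ and $Y$ are connected, adjacent and feasible, and neither is an anchor;
- $X\cup Y$ is an anchor and $G/(X\cup Y)$ is feasible.

In the tree of Theorem 3(b), the children of a minimal anchor group form a candidate. Choose a candidate of least time power.

Suppose $X$ is not tight, and let $R$ be the smallest minimizer on $[X,V]$. Then $f(R)<f(X)$. The set $R$ is connected, because deleting a component does not increase the size. It is tight, and hence feasible. Since $X$ is not an anchor, $R\ne V$, so $R$ is not an anchor either.

Take a legal tree with root $V$ in which $X$ is a leaf with sibling $Y$ and all other leaves are singletons. Enlarge $X$ to $R$. The step $(R,Y\setminus R)$ has smaller time power than $(X,Y)$. Each component of $Y\setminus R$ is adjacent to $R$ and is not an anchor. It is also feasible, since restricting the subtree of $Y\setminus R$ to a component increases no size.

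Let $R$ absorb these components as in Theorem 3(a). Since $R\cup Y$ is an anchor, some step is the first to create an anchor. That step is a cheaper candidate, a contradiction. So $X$ is tight, and by symmetry so is $Y$.

Suppose $V\setminus X$ has a component $E$ that does not contain $Y$. Since $X\cup Y$ is an anchor, $f(V\setminus E)>f(V)$, that is, $\Delta_E(E)<0$. Then $f(X\cup E)<f(X)$, contradicting tightness. So $X$ is a side, and likewise $Y$. ∎

### V Proof of Theorem 5

Let $\{v\}$ be an anchor. Among the trees of Theorem 3(b), choose one with the most small groups, and suppose $P,S$ violate the property.

Each group absorbed on the way from $P$ to $S$ lies in one component of $V\setminus P$. Choose a component $E$ that meets $S$ and does not contain $v$. Call the steps that absorb groups of $E$ red, and the others blue. There are $a\ge1$ red steps and $b\ge1$ blue steps.

By (2), the size after $i$ red and $j$ blue steps has the form $f(P)+x_i+y_j$, with $x_0=y_0=0$. A red step stays legal when performed at a smaller value of $y$, and a blue step stays legal at a smaller value of $x$. Every interleaving keeps the groups connected.

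Suppose some step reaches a value $x_i\le0$ or $y_j\le0$ of its own color. Take the first such step. By symmetry assume it is red and reaches position $(i,j)$. Perform the first $i$ red steps, then the first $j$ blue steps, and continue as before. This is legal, because the earlier values of $y$ are nonnegative and $x_i$ is the least value of $x$ so far. The new group at $(i,0)$ is small, whereas all old groups strictly between $P$ and $S$ were large. This contradicts our choice.

Otherwise $x_a>0$. Then $S\neq V$, since $S=V$ would give $f(V\setminus E)<f(V)$ with $v\in V\setminus E$. So $S$ is small. Apply the preceding exchange to the sequence read backward from $S$, where the red value eventually falls by $x_a$. It again creates an additional small group, a contradiction. ∎

### VI Proof of Theorem 6

Fail if $T_0\not\subseteq Z$, and ignore all moves that leave $Z$.

**Chains.** A *chain* in a side $E$ is a sequence $D_0\subseteq\dots\subseteq D_r\subseteq E$, starting from $\emptyset$ unless stated otherwise. Each step has type (i) or (ii). The set it adds is certified, and for type (ii) that set lies in a small certified set. The *value* of the chain is $\Delta_E(D_r)$.

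A chain can be executed from any base $B$ such that $E$ is a component of $V\setminus B$. It passes through the sets $B\cup D_i$. A type (i) step must be legal, and a type (ii) step must begin and end at small sets. By (2), the chain is allowed exactly when $f(B)\le\theta$, for a *threshold* $\theta\in\mathbb R\cup\{\pm\infty\}$ that depends only on the chain. By Theorem 2(b), an allowed chain leads from a certified set to a certified set. Any sequence of moves starting with $E$ open is a chain, which we call a *run in $E$*.

Call $R\subseteq E$ *low* if it minimizes $\Delta_E$ among its own subsets. Theorem 1, applied with the base $V\setminus E$, gives two operations.

- **Union.** If $R$ is low, replace every $D_i$ by $D_i\cup R$. The new chain starts from $R$, its threshold is no smaller, and its value is no larger.
- **Trimming.** If $R$ minimizes $\Delta_E$ among the subsets of $D_r$, replace every $D_i$ by $D_i\cap R$. The threshold is no smaller.

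**One chain for each side.** In order of increasing $|E|$, we build a chain $\sigma_E$ with at most $n$ steps and with low *checkpoints* $\emptyset=R_0\subseteq R_1\subseteq\cdots$. Their values are non-increasing, since they are nested and low. We ensure the following property.

(∗) For every run in $E$, some prefix of $\sigma_E$ ending at a checkpoint has no smaller threshold and no larger value.

Fix a first move in $E$. It adds a set $P$ and opens sides $E_1,\dots,E_d$, possibly none. After this move, interleave the chains $\sigma_{E_i}$ as follows. At each *stage*, consider the segments that lead from the current checkpoints to the next ones. Append one whose threshold, as a continuation of the present chain in $E$, is largest.

Fix a base size $x$ at which the first move is allowed. Stop at the first stage at which no segment is allowed at base size $x$. The prefix so far has threshold at least $x$. Let $\ell_i$ be the value of the current checkpoint in $E_i$, and put
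$$y_i=x+\Delta_E(P)+\sum_{j\ne i}\ell_j .$$

*Claim: a run with this first move that is allowed at base size $x$ never brings the value in any $E_i$ below $\ell_i$.*

Otherwise consider the first time this happens, say in $E_i$. Until then the value in every other $E_j$ was at least $\ell_j$. So the moves made in $E_i$ form a run of threshold at least $y_i$. By (∗), $\sigma_{E_i}$ reaches a checkpoint of value below $\ell_i$ with threshold at least $y_i$. This checkpoint comes after the current one, so the next segment of $\sigma_{E_i}$ is allowed. This contradiction proves the claim.

Thus every nonempty run is matched, in both threshold and value, by a prefix ending at a stage. List these prefixes, over all first moves, by decreasing threshold. Starting from the empty chain, process each in turn:

1. Append it by a union with the current endpoint $R$.
2. Find the largest minimizer $R'$ of $\Delta_E$ among the subsets of the new endpoint. By Theorem 1(c), $R'\supseteq R$.
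3. Trim the appended part to $R'$, and make $R'$ a checkpoint.

The order of the list ensures (∗). Deleting the steps that add nothing leaves at most $n$ steps.

**Reaching $N$.** Fix an integer $m$. Define the *score* of a chain as the minimum of its threshold and $m$ minus its value. For each side $E$ meeting $N$, we build a chain $g_E$ that covers $N\cap E$ and scores at least as much as every $(N\cap E)$-run in $E$. If there is no such run, $g_E$ may be undefined.

For each first move we form candidates as follows.

- If $N\cap E\subseteq P$, take every prefix ending at a stage.
- If $(N\cap E)\setminus P$ is nonempty and lies in one $E_i$, take every such prefix followed by $g_{E_i}$. The latter is appended by a union with the current checkpoint of $E_i$.

Let $g_E$ be a candidate of largest score.

To verify this, take an $(N\cap E)$-run of score $x$, and use the stopping stage for $x$ and its first move. In the first case, the claim shows that this prefix has score at least $x$. In the second case, the claim shows that the moves of the run in $E_i$ form an $(N\cap E_i)$-run of score at least $y_i$. By induction $g_{E_i}$ has score at least $y_i$, so our candidate has score at least $x$.

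**The start.** Treat the start like a first move, with $f(T_0)$ in place of $x+\Delta_E(P)$. If an allowed $N$-run ends with size at most $m$, the same argument produces a certified set containing $T_0\cup N$ of size at most $m$. Binary search on $m$ finishes the sweep.

There are $2\beta$ sides, at most $2\beta+1$ first moves for each, and at most $n+1$ stages for each first move. The running time is therefore polynomial. ∎

### VII Proof of Theorem 7

**Termination and soundness.** Each defined $C(U)$ is small, certified, and a minimizer on $[\partial U,C(U)]$. Indeed, in step 4, Theorem 1(b) gives $f(C(U)\cup T)\le f(T)$, so this union is certified by Theorem 2(b). The new $C(U)$ then has the same three properties, and it contains the old one by Theorem 1(c). This bounds the number of rounds. Acceptance is correct by Theorem 2(a).

**The last round.** Suppose the network is feasible, and consider a round in which step 4 would change nothing. We show that this round accepts. Put $\gamma(E)=\Delta_E(D(E))$. The minimizing property of $C(V\setminus E)$ gives $\gamma(E)\le0$.

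Let $T$ be a small output of step 3 with $\partial U\subseteq T$. Then $C(U)$ is a minimizer on $[\partial U,C(U)\cup T]$. By (2), the parts inside and outside $U$ are minimized separately, so
$$f(K(U))\le f(K_0(U))\le f(T\cap U),\qquad \gamma(V\setminus U)\le\Delta_{V\setminus U}(T\setminus U).\tag{3}$$
Put $\mu(U)=f(K_0(U))+\gamma(V\setminus U)$, or $\infty$ if $K_0(U)$ is undefined. Theorem 6 and (3) give:
$$\text{if an allowed }\partial U\text{-run ends at a small set of size }\lambda,\text{ then }\mu(U)\le\lambda.\tag{4}$$

Fix the tree of Theorem 5. For a group $S$, let
$$\varphi(S)=f(S)+\sum_E\gamma(E),$$
where $E$ ranges over the components of $V\setminus S$. We prove two statements for every small group $S$, by induction on $|S|$.

(A) $\mu(V\setminus E)\le\varphi(S)$ for every component $E$ of $V\setminus S$.

(B) $\varphi(P)\le\varphi(S)$ for every small group $P$ whose nearest small proper ancestor is $S$.

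If $S$ is a singleton, start from it and make move (ii) in every component. Then (4) gives (A), and (B) is vacuous. Now let $S$ be an inner group.

**The spine.** Descend from $S$, always entering a large child if there is one. Stop on reaching a small group or a leaf. This gives a *spine*
$$S_0\subset S_1\subset\dots\subset S_r=S.$$
If $S$ has two large children, we may enter either one. Put $P_0=S_0$ and $P_i=S_i\setminus S_{i-1}$. No legal step has three large groups. So all the $P_i$ are small, except that $P_0$ may be a large leaf, and $P_r$ is large when both children of $S$ are.

For $i\ge1$, let $E_i$ be the component of $V\setminus S_{i-1}$ containing $P_i$. Let $U_i$ be the complement of the component of $V\setminus P_i$ containing $S_{i-1}$. Then $U_i\subseteq E_i$ is a side adjacent to $V\setminus E_i$, and $P_i$ is a core of $U_i$.

If $P_0$ is small, put $U_0=V\setminus E_1$. If it is a large leaf, put $U_0=P_0$, and read $K(U_0)$ and $K_0(U_0)$ below as $P_0$ itself.

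Call the components of $U_i\setminus P_i$ the *pockets* of $P_i$. Let $p_i\ge0$ be minus the sum of $\gamma$ over these pockets, and let $d_i=f(P_i)-f(K(U_i))$. If $P_i$ is small, statement (A) for $P_i$ gives
$$f(K_0(U_i))\le f(P_i)-p_i,\qquad\text{hence}\qquad d_i\ge p_i.\tag{5}$$
For a large leaf $P_0$, (5) holds with $d_0=p_0=0$.

**Copying the spine.** Consider the run that starts from $K(U_0)$ and adds $K(U_1),\dots,K(U_r)$. By Theorem 5, no $P_i$ lies in a pocket of an earlier $P_j$. By induction on $i$, the component $E_i$ is therefore open when it is needed. After move $i$, the open components are exactly the components of $V\setminus S_i$ that are not pockets.

The $U_i$ are disjoint, and replacing one core by another preserves the edges between them. So the size after move $i$ is $f(S_i)-\sum_{j\le i}d_j$. The moves are therefore legal as long as the cores are defined and the $d_j$ are nonnegative.

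After move $r$ the set is small. Make move (ii) in every open component, which is allowed because $\gamma\le0$. The run ends at a small set of size
$$\lambda=\varphi(S)-\sum_{j=0}^{r}(d_j-p_j).\tag{6}$$

**Two large children.** We show that $d_r\ge p_r$ also holds when $A=S_{r-1}$ and $B=P_r$ are both large. Put $\hat A=V\setminus E_r$ and $\hat B=U_r$. These two definitions are symmetric in $A$ and $B$. Let $\psi(A)$ be $f(A)$ plus the sum of $\gamma$ over the components of $\hat A\setminus A$, and define $\psi(B)$ likewise. Then $\psi(B)=f(P_r)-p_r$.

First copy the spine only up to $S_{r-1}$, using $K_0$ in place of $K$. By (5), this is an allowed run inside $\hat A$ of final size at most $f(A)$. It is a $\partial\hat A$-run, since the missing vertices of $\partial\hat A$ always lie in the open component containing $E_r$. Step 2 therefore gives $f(K(\hat A))\le f(A)$. By symmetry $f(K(\hat B))\le f(B)$, so $d_r\ge0$ and the full run is allowed.

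The full run is a $(\partial\hat A\cup\partial\hat B)$-run. Let $M$ range over the components of $V\setminus(\hat A\cup\hat B)$. By (5) and (6), step 3 has a small output $T\supseteq\partial\hat A\cup\partial\hat B$ with
$$f(T)\le\psi(A)+f(K(\hat B))-2W(A,B)+\sum_M\gamma(M).$$
On the other hand,
$$f(T)=f(T\cap\hat A)+f(T\cap\hat B)-2W(A,B)+\sum_M\Delta_M(T\cap M).$$
Apply (3) to $\hat A$, to $\hat B$ and to each $V\setminus M$. Comparing the two displays gives $f(K(\hat A))\le\psi(A)$. By symmetry $f(K(\hat B))\le\psi(B)$, which means $d_r\ge p_r$.

**Completing the induction.** In all cases we now have $d_j\ge p_j$ for every $j$. So the run is allowed and $\lambda\le\varphi(S)$.

If $P_j$ is small, the run is a $\partial U_j$-run, because $U_j$ lies in one open component until its core is added, unless that core is the start. By (4) and (6),
$$\varphi(P_j)=f(P_j)-p_j+\gamma(V\setminus U_j)\le\mu(U_j)+d_j-p_j\le\lambda+d_j-p_j\le\varphi(S).$$
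Every group $P$ in (B) is some $P_j$ for a suitable spine. This proves (B).

Let $E$ be a component of $V\setminus S$. If both children are large, choose the spine so that $E$ is not a pocket of $P_r$. This is possible because $\hat A$ and $\hat B$ are disjoint.

- If $E$ is a pocket of a small $P_j$, then $\mu(V\setminus E)\le\varphi(P_j)\le\varphi(S)$.
- Otherwise $E$ is open after move $r$. Its missing neighbors always lie in the open component containing $E$. So the run is a $\partial(V\setminus E)$-run, and (4) applies.

This proves (A).

**Acceptance.** Let $\{v\}$ be an anchor. It suffices to find an allowed run from $v$ of final size at most $f(V)$. Indeed, $\{v\}=\partial(V\setminus E)$ for any component $E$ of $V\setminus\{v\}$. So step 3 then outputs a set containing $v$ of size at most $f(V)$, and this set must be $V$.

If $V$ is small, let $S$ be the smallest small group containing $v$. Either $S=\{v\}$, or the groups from $\{v\}$ to $S$ form a spine. The corresponding run ends with size at most $\varphi(S)$. By (B), $\varphi(S)\le\varphi(V)=f(V)$.

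If $V$ is large, then every group containing $v$ is large. These groups form a spine whose pieces $P_1,\dots,P_r$ are all small. Theorem 5 and (5) apply to it, and its copy ends with size at most $f(V)$. ∎

### VIII Proof of Theorem 8

The minimal cuts separating two given vertices can be listed in polynomial time per cut [13], so we can list all sides. Merging a connected set does not increase $\beta$. Neither does passing to a connected induced subgraph: each of its minimal cuts extends to $G$ by attaching every outside component to a side it touches.

To decide feasibility, accept if $n=1$, and use Theorem 7 if the network is anchored. Otherwise, test all pairs of sides for the conditions of Theorem 4. The network $G/(X\cup Y)$ is anchored, so this last test is available. Reject if no pair passes.

If some pair passes, fix it. The network is then feasible exactly when $X$ and $Y$ are. One direction is immediate, and the other holds because both are tight. Recurse on $X$ and $Y$, turning the edges that leave them into vertex weights. The sets are disjoint, so there are fewer than $2n$ calls.

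To construct a sequence, repeatedly find an edge whose merging is legal and leaves a feasible network. Such an edge exists by Theorem 3(b). Finally, solve CMS by binary search with $s=k$, and SMS by binary search with $k=2s$. ∎

### IX Proof of Theorem 9

Assume $t\ge2$. Call a 2-coloring of the vertices *good* if each color class is connected or empty, and let $c(G)$ count the good colorings. It suffices to bound $c(G)$. Every minimal cut lies in one block, so we may assume that $G$ is 2-connected.

We use the following structure from [12, Theorem 1.5 and Lemma 2.4].

A graph is of *type I* if it is a cycle with chords, each chord crosses at most one other, and any two crossing chords can be written $ab,cd$ with $ac,bd$ edges of the cycle. We call such a pair a *cross*. No other chord joins the two arcs left by deleting $ac$ and $bd$.

A *fan* is an outerplanar graph with three corners. A *strip* arises from a type I graph whose cycle consists of two disjoint paths and two end edges, and whose chords all join the two paths. The end edges may be deleted, and the four ends of the paths are the corners.

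For each $t$ there is an $m$ with the following property. Call a graph *basic* if it is of type I, or if it is a graph on at most $m$ vertices with at most $2m$ fans and strips attached at their corners. Every 2-connected graph with no $K_{2,t}$ minor is obtained from a basic graph in at most $m$ rounds. A round replaces pairwise non-adjacent vertices $z_i$ of degree two in the current graph $H$. Each is replaced by a basic graph $H_i$ minus a vertex of degree two, glued at the two neighbors $x_i,y_i$. All these graphs are minors of the result.

We also use two observations. First, $t$ crosses in a row give an $L_t$ minor, by contracting the arcs between consecutive crosses. Second, suppose a colored graph is drawn on a circle without crossings and has $q$ monochromatic components. Then the color changes at most $2q-2$ times around the circle. This follows by induction, since some component occupies an interval. So there are only $n^{O(q)}$ such colorings.

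**Type I graphs.** Fix a good coloring. Delete all edges with differently colored ends, and one chord of each monochromatic cross. The color classes stay connected, and every remaining cross has one chord of each color.

These crosses divide the disc into regions, arranged as a tree. A cross meets each adjacent region in two vertices of different colors, which are consecutive in the cyclic order of that region. A monochromatic path leaving through a cross cannot return, so each color class is connected within each region. Hence a region has at most two color changes and borders at most two crosses.

The remaining crosses thus lie in a row, and there are fewer than $t$. Deleting their chords leaves at most $2t$ monochromatic components. So the color changes at most $4t$ times around the cycle, and $c(G)\le n^{O(t)}$.

**Other basic graphs.** The crosses of a strip lie in a row, so there are fewer than $t$. After deleting their chords, each fan or strip is outerplanar. A good coloring induces at most $2t+6$ monochromatic components on it. Hence $c(G)\le 2^m n^{O(mt)}$.

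**One round.** A good coloring of the resulting graph induces good colorings of $H$ and of each $H_i$, if the removed vertices take the color of $x_i$. Let $I_i$ be the set of vertices inserted in place of $z_i$. At most $\sum_i c(H_i)$ good colorings have a nonempty color class inside a single $I_i$.

For the others, fix the coloring of $H$. The coloring of $I_i$ is then forced, unless $x_i,y_i$ have different colors and some component of $I_i$ is adjacent to both. There are fewer than $t$ such indices $i$. Indeed, both color classes stay connected when these $I_i$ are deleted, so $t$ of them would give a $K_{2,t}$ minor.

If $M$ bounds $c$ on the basic graphs, one round therefore gives at most $c(H)M^t+nM$ good colorings. After $m$ rounds the bound is still polynomial. ∎

### X Proof of Theorem 10

We reduce from Partition. Let $a_1,\dots,a_t$ be positive integers with sum $2\Gamma$. We may assume that each is less than $\Gamma$. For a group $X$, let $a(X)$ be the sum of the $a_i$ with $u_i\in X$.

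**CMS on $K_{2,t}$.** Join $x$ and $y$ to each of $u_1,\dots,u_t$ by edges of weight $b=2\Gamma$. Give $u_i$ weight $a_i$, give $x$ and $y$ weight 0, and put $k=(t+1)b+\Gamma$.

Suppose a group containing exactly one of $x,y$ absorbs $j$ of the $u_i$ and becomes $X$. This step has
$$P_T=(t+j)b+a(X).$$
A step $(X,Y)$ that unites $x$ with $y$, and leaves a set $R$ outside, has
$$P_T=(t+|R|)b+2\Gamma-a(R).$$
The latter is at most $k$ exactly when $R=\emptyset$. The former then forces $a(X),a(Y)\le\Gamma$, which gives a partition. Conversely, given a partition, let $x$ and $y$ absorb its two parts one vertex at a time, and then merge.

**SMS on $K_{2,t}$.** In the same network give $x$ and $y$ weight $tb-\Gamma$, and put $s=2tb$. A group $X$ containing exactly one of $x,y$ has size $s-\Gamma+a(X)$. A group containing both and missing $R$ has size $s+2b|R|-a(R)$. Each $u_i$ has size at most $s$. The same argument applies.

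**SMS on $L_t$.** For $1\le i\le t$, put $b_i=4\Gamma\cdot10^{t-i}$, and let $B=\sum_i b_i$. Then $\Gamma\le b_i/4$ and $\sum_{j>i}b_j\le b_i/9$.

Give the edges between layers $i-1$ and $i$ weight $b_i$. Give $u_i$ weight $b_i+a_i$ and $v_i$ weight $b_i$. Give $u_0$ and $v_0$ weight $B-\Gamma$. Put $s=4B=f(V)$.

Suppose a sequence has space power at most $s$, and let $(X,Y)$ be the step that unites $u_0$ with $v_0$. If it leaves a nonempty set outside, whose first layer is $i$, then
$$f(X\cup Y)-f(V)\ge b_i-\tfrac29 b_i-2\Gamma>0.$$
So $X\cup Y=V$. If some layer is not split between $X$ and $Y$, let $i$ be the first such layer, and say it lies in $X$. Then
$$f(X)\ge B-\Gamma+3\sum_{j\le i}b_j+b_i\ge s+b_i\left(1-\tfrac14-\tfrac13\right)>s.$$
So every layer is split. Hence $f(X)=s-\Gamma+a(X)$, and likewise for $Y$. This gives a partition.

Conversely, a partition splits every layer so that $a(X)=a(Y)=\Gamma$. Grow $X$ from $u_0$ and $Y$ from $v_0$, one layer at a time. With $b_{t+1}=0$, the size after layer $i$ is at most
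$$B+3\sum_{j\le i}b_j+2b_{i+1}\le s.$$
Each vertex of layer $i\ge1$ has size at most $4b_i+2b_{i+1}\le s$, and $f(V)=s$. ∎

### XI Proof of Theorem 11

For (a), choose one $t\ge2$ for which $\mathcal G$ omits both graphs. Both are 2-connected, so joining components by bridges creates neither minor. Theorems 9 and 8 now apply.

Parts (b) and (c) follow from Theorem 10, since the decision version of SMS is the case $k=2s$ of TSB. ∎
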